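# Length and Variation of Optimal Paths of Generalized Augmented Lagrangians for Almost Every Multiplier and Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang proved that the optimal paths of a generalized augmented Lagrangian are bounded and have only optimal limit points. In this paper, we bound the total movement of these paths, without convexity, smoothness or definability. Call a multiplier and a linear tilt of the objective admissible if they satisfy the hypotheses of that theorem. For almost every admissible multiplier, the residual part of every optimal path has finite length, provided that the augmenting function satisfies a logarithmic integral condition. All positive powers of norms satisfy this condition. It is necessary for continuous, strictly increasing radial augmenting functions in dimension at least two. For almost every admissible tilt, and for any generalized augmenting function, the primal part has finite $q$-variation for every $q>2$. This can fail at $q=2$ for all tilts and multipliers at once. Finally, we characterize the nonincreasing bounds on the duality gap that guarantee finite length of the primal part for almost every admissible tilt.

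*Key words.* Generalized augmented Lagrangian, optimal path, finite length, $q$-variation, duality gap.

## 1. Introduction.

Augmented Lagrangians remove the duality gap of a nonconvex problem by letting a penalty parameter $r$ grow. Rockafellar and Wets (1998) developed this theory for convex augmenting functions. Huang and Yang (2003, Theorem 2.1) allowed a nonconvex augmenting function $\sigma$ and studied the *optimal path* $(x(r),u(r))$ of minimizers. Here $x$ is the decision variable and $u$ is the perturbation variable, which we call the residual. They showed that the path exists, is bounded, and has limit points only of the form $(x^*,0)$ with $x^*$ optimal.

Later work has weakened the hypotheses of this theorem. Zhou and Yang (2004) treated augmenting functions with a valley at zero, Wang et al. (2007) nonlinear Lagrangians, and Burachik et al. (2010) suboptimal paths in topological spaces. The zero duality gap property is characterized by lower semicontinuity of the perturbation function; see Rubinov et al. (2002) and Dolgopolik (2024a). The most general convergence theorem known to us is that of Dolgopolik (2024b). These convergence results concern values and limit points, and they do not bound how far the path travels.

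Such bounds can fail even for smooth convex problems. Gilbert et al. (2005) constructed central paths of infinite variation. Bolte and Pauwels (2022), extending an example of Torralba, constructed Tikhonov paths of infinite length. As the latter authors point out, a bounded path has finite length if it is definable in an o-minimal structure.

In this paper, we keep the lower semicontinuous setting of Huang and Yang and strengthen their conclusion outside a null set of parameters. The parameters are the multiplier $y$ and a tilt $-\langle v,x\rangle$ of the objective. They range over the *admissible* values, meaning those to which the theorem of Huang and Yang applies. Our main result, Theorem 2.2, contains the following statements, each valid for all selections of minimizers.

1. Let $\rho(s)=\sup\{\|u\|:\sigma(u)\le s\}$ and suppose that
$$\int_0^1\frac{\rho(s)}{s}\,ds<+\infty. \tag{L}$$
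Then $u(\cdot)$ has finite length for almost every admissible $y$. No tilt is needed, so the primal problem is unchanged.

2. For any $\sigma$, any $y$ and almost every admissible $v$, the path $x(\cdot)$ has finite $q$-variation for all $q>2$.

3. Fix $y$, and let $\theta:[2,+\infty)\to(0,+\infty)$ be nonincreasing with
$$\int_2^{\infty}\sqrt{\frac{\theta(r)}{\log r}}\;\frac{dr}{r}<+\infty. \tag{D}$$
Then $x(\cdot)$ has finite length for almost every admissible $v$ at which the duality gap at penalty $r$ is $O(\theta(r))$.

All three thresholds are exact. For continuous, strictly increasing radial $\sigma$ in dimension at least two, failure of (L) permits infinite length for every multiplier. The 2-variation of $x(\cdot)$ can be infinite for every tilt and multiplier. If (D) fails, a problem with gap at most $\theta$ can have infinite length for every tilt.

Several ingredients have precedents. Convergence of $x(r)$ to a single point for almost every tilt already follows from the classical generic uniqueness of tilted minimizers; our contribution is the control of its variation. The gradient of a convex function is locally of bounded variation (see Alberti and Ambrosio 1999), which controls the essential variation on bounded ranges of $r$. We need a pointwise inequality that covers every selection and the whole half-line. Coordinatewise averaging over a tilt was used by Suggala and Netrapalli (2019) to bound one step of a nonconvex online algorithm. Their bound is proportional to the Lipschitz constant of the added term, so it is not summable as $r\to+\infty$. Counting crossings to bound jumps, and then $q$-variation, comes from martingale theory, where the same threshold $q>2$ occurs; see Lépingle (1976) and Mirek et al. (2020). Here the crossings are counted by convex conjugation.

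The paper is organized as follows. In §2 we prove the variation estimates and the main theorem. In §3 we establish sharpness. In §4 we treat constrained programs, including a vanishing tilt that leads to a solution of the original program.

## 2. Generalized augmented Lagrangian and variation of the optimal path.

Let $\bar f:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), and assume that $\varphi=\bar f(\cdot,0)$ is proper. The primal problem is to minimize $\varphi$. The norm $\|\cdot\|$ is Euclidean, and "almost every" refers to Lebesgue measure.

DEFINITION 2.1 (Huang and Yang 2003). A *generalized augmenting function* is an lsc function $\sigma:\mathbb R^m\to[0,+\infty]$ that has bounded sublevel sets and vanishes exactly at $0$.

Fix such a function. For $v\in\mathbb R^n$, $y\in\mathbb R^m$ and $r>0$, consider
$$\psi(v,y,r)=\inf_{x,u}\{\bar f(x,u)-\langle v,x\rangle-\langle y,u\rangle+r\sigma(u)\},$$
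and let $V(v,y,r)$ be the set of minimizers. Thus $\psi(0,\cdot,\cdot)$ is the generalized augmented Lagrangian dual function. Let $p_v$ and $S_v$ be the infimum and the set of minimizers of $\varphi-\langle v,\cdot\rangle$. Put
$$\underline r(v,y)=\inf\{r>0:\psi(v,y,r)>-\infty\}.$$

DEFINITION 2.2. The pair $(v,y)$ is *admissible* if $\underline r(v,y)<+\infty$ and $\bar f(x,u)-\langle v,x\rangle$ is level-bounded in $x$ locally uniformly in $u$. The latter means that the points of any sublevel set with $u$ in a given bounded set form a bounded set. For an admissible pair, the *gap* is
$$G(v,y,r)=p_v-\psi(v,y,r)\ge0.$$
An *optimal path* is a selection $(x(r),u(r))\in V(v,y,r)$, $r\in[R,+\infty)$, where $R>\underline r(v,y)$.

In this notation, the theorem to be strengthened reads as follows.

PROPOSITION 2.1 (Huang and Yang 2003, Theorem 2.1). *Let $(v,y)$ be admissible. Then $S_v$ and the sets $V(v,y,r)$, $r>\underline r(v,y)$, are nonempty and compact. Every optimal path is bounded, its limit points as $r\to+\infty$ lie in $S_v\times\{0\}$, and $G(v,y,r)\to0$.*

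The original statement has $r\ge\bar r+1$, where $\psi(v,y,\bar r)>-\infty$. Applying it to small positive multiples of $\sigma$ gives the form above.

DEFINITION 2.3. Let $J$ be an interval and $\xi:J\to\mathbb R^d$. For $q\ge1$, the *$q$-variation* of $\xi$ is
$$\operatorname{Var}_q(\xi;J)=\sup_{r_0<\dots<r_N\text{ in }J}\Big(\sum_{j<N}\|\xi(r_{j+1})-\xi(r_j)\|^q\Big)^{1/q}.$$
Its *length* is $\operatorname{Var}_1(\xi;J)$, which includes any jumps. For $\lambda>0$, let $N_\lambda(\xi;J)$ be the supremum of the number of nonoverlapping intervals $[r,r']\subset J$ with $\|\xi(r')-\xi(r)\|_\infty\ge\lambda$. We omit $J$ when it is the whole domain.

We treat three choices of a parameter $w\in\mathbb R^d$ and a part $\xi$ of the path simultaneously:

(a) $w=y$ and $\xi=u$, with $v$ fixed (for instance, $v=0$);

(b) $w=v$ and $\xi=x$, with $y$ fixed;

(c) $w=(v,y)$ and $\xi=(x,u)$.

We suppress the fixed parameter, write $W$ for the set of admissible $w$, and put $\Phi(w,r)=-\psi(w,r)$. A pair $(Q,R)$ is called *regular* if $Q\subset\operatorname{int}W$ is a closed cube with edges parallel to the axes and $R>\sup_Q\underline r$.

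PROPOSITION 2.2. (i) *The function $\Phi$ is convex, and nonincreasing in $r$. If $w\in W$, $r>\underline r(w)$ and $(x,u)\in V(w,r)$, then for all $w'$ and all $r'>0$,*
$$\Phi(w',r')\ge\Phi(w,r)+\langle w'-w,\xi\rangle-(r'-r)\sigma(u). \tag{1}$$
*In particular,*
$$(r-r')\sigma(u)\le G(w,r')-G(w,r). \tag{2}$$

(ii) *The set $W$ is convex. There are countably many regular pairs whose sets $Q\times[R,+\infty)$ cover $\{(w,r):w\in\operatorname{int}W,\ r>\underline r(w)\}$.*

(iii) *For each regular pair there are an open cube $O$ with $Q\subset O\subset W$ and a number $R_*\in(0,R)$ such that $\Phi$ and $G$ are bounded on $O\times[R_*,+\infty)$. Moreover, $\xi$ is bounded over all $(x,u)\in V(w,r)$ with $w\in O$ and $r\ge R$.*

PROOF. (i) The function $\Phi$ is a supremum of affine functions of $(w,r)$ that are nonincreasing in $r$. The right side of (1) is one of them.

(ii) A sublevel set of a convex combination of two functions lies in the union of their sublevel sets. Together with (i), this shows that $W$ is convex and that $\underline r$ is a finite convex function on $W$. Hence $\underline r$ is continuous on $\operatorname{int}W$, and regular pairs with rational data suffice.

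(iii) Choose a larger concentric closed cube $Q'\subset\operatorname{int}W$ and $R_*$ with $\max_{Q'}\underline r<R_*<R$. On $Q'\times[R_*,+\infty)$, the function $\Phi$ is at most the maximum of $\Phi(\cdot,R_*)$ over the vertices of $Q'$. Also
$$\Phi\ge-p_v\ge\langle v,\bar x\rangle-\varphi(\bar x)$$
for a fixed $\bar x\in\operatorname{dom}\varphi$. Thus $\Phi$ and $G$ are bounded there. Let $O$ be a concentric open cube of intermediate size. Then (1), with $r'=r$ and $w'=w\pm\eta e_i$ for a fixed small $\eta>0$, bounds $\xi$. □

The next two lemmas concern convex functions only. The first uses monotonicity in $r$, and the second uses joint convexity.

LEMMA 2.1. *Let $\phi_r$, $r\ge R$, be continuous convex functions on a compact interval $I$, with $0\le\phi_r-\phi_{r'}\le\Gamma$ for $r\le r'$. Let $M,\lambda>0$. There is a measurable function $Z:I\to[0,+\infty]$ with*
$$\int_I Z(\tau)\,d\tau\le\frac{32M\Gamma}{\lambda^2}$$
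*such that $N_\lambda(h)\le Z(\tau)$ for every $\tau\in I$ and every selection $h(r)\in\partial\phi_r(\tau)\cap[-M,M]$.*

PROOF. Fix $a<b$. Say that $[r,r']$ is a *crossing* if one of $h(r),h(r')$ is at most $a$ and the other is at least $b$. Define
$$\phi_r^*(z)=\max_{\tau\in I}\{z\tau-\phi_r(\tau)\},\qquad D(r)=\frac{\phi_r^*(b)-\phi_r^*(a)}{b-a}.$$
For each $z$, the function $r\mapsto\phi_r^*(z)$ is nondecreasing, with total increase at most $\Gamma$. Hence $\operatorname{Var}_1(D)\le T:=2\Gamma/(b-a)$. Since $\tau\in\partial\phi_r^*(h(r))$, convexity gives
$$h(r)\le a\ \Longrightarrow\ D(r)\ge\tau,\qquad h(r)\ge b\ \Longrightarrow\ D(r)\le\tau. \tag{3}$$

Put $\ell(r)=\operatorname{Var}_1(D;[R,r])$. Then $D=\gamma\circ\ell$ for a 1-Lipschitz function $\gamma$ on $[0,T]$. The indicatrix theorem of Banach (1925) states that, for a continuous function on a compact interval, the integral of the number of preimages equals the total variation. Thus
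$$\int_{\mathbb R}\#\gamma^{-1}(\tau)\,d\tau\le T.$$

The set $C$ of values taken more than once by the monotone function $\ell$ is countable. Let $\tau\notin\gamma(C)$. By (3), for each crossing $[r,r']$ the interval $[\ell(r),\ell(r')]$ contains a point of $\gamma^{-1}(\tau)$. That point is not in $C$, so the interval is nondegenerate. A point belongs to at most two nonoverlapping nondegenerate intervals. Therefore there are at most $2\#\gamma^{-1}(\tau)$ nonoverlapping crossings. This bound, redefined as $+\infty$ on $\gamma(C)$, has integral at most $4\Gamma/(b-a)$.

Now let $[a,b]$ range over the intervals between consecutive points of $-M+(\lambda/2)\mathbb Z$ that lie in $[-M,M]$. There are at most $4M/\lambda$ of them, and each increment of size at least $\lambda$ crosses one. Let $Z$ be the sum of the corresponding bounds. □

LEMMA 2.2. *Let $\phi$ be finite and convex on an open rectangle containing $\{\tau\}\times[a,b]$, and let $(h(r),-s(r))\in\partial\phi(\tau,r)$ for $a\le r\le b$. Put*
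$$\Delta_\varepsilon(r)=\phi(\tau+\varepsilon,r)+\phi(\tau-\varepsilon,r)-2\phi(\tau,r),\qquad K=\liminf_{\varepsilon\downarrow0}\frac1{\varepsilon^2}\int_a^b\Delta_\varepsilon(r)\,dr.$$
*If $K<+\infty$, then $|h(b)-h(a)|^2\le4K\,(s(a)-s(b))$.*

PROOF. The function $s$ is nonincreasing. The two quantities
$$E_\pm(r)=\phi(\tau\pm\varepsilon,r)-\phi(\tau,r)\mp\varepsilon h(r)$$
are nonnegative and have sum $\Delta_\varepsilon(r)$. The subgradient inequalities
$$\phi(\tau\pm\varepsilon,r)\ge\phi(\tau,r')\pm\varepsilon h(r')-s(r')(r-r'),\qquad \phi(\tau,r')\ge\phi(\tau,r)-s(r)(r'-r)$$
give
$$\pm\varepsilon\,(h(r')-h(r))\le E_\pm(r)+|r'-r|\,|s(r')-s(r)|. \tag{4}$$

Let $0<t<\eta<b-a$. Denote by $t_1<\dots<t_k$ the points of $a+t+\eta\mathbb Z$ in $(a,b)$, and put $t_0=a$ and $t_{k+1}=b$. Apply (4) with one sign to $(r,r')=(t_i,t_{i+1})$, $1\le i\le k$, and with the other sign to $(t_1,t_0)$. Adding these inequalities, for either choice of sign, yields
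$$\varepsilon|h(b)-h(a)|\le\sum_{i=1}^k\Delta_\varepsilon(t_i)+\eta\,(s(a)-s(b)).$$
The average of the sum over $t\in(0,\eta)$ is $\eta^{-1}\int_a^b\Delta_\varepsilon$. Taking $\eta=\kappa\varepsilon$ and passing to the lower limit, we obtain
$$|h(b)-h(a)|\le K/\kappa+\kappa\,(s(a)-s(b)).$$
The infimum over $\kappa>0$ gives the result. □

Fix a regular pair $(Q,R)$, with $O$ as in Proposition 2.2. Let $\delta$ be the side of $Q$, and let $\mathbb E$ denote the average over $w\in Q$. Let $M(r)>0$ be any nonincreasing bound for $\|\xi\|_\infty$ on $\bigcup_{w\in O}V(w,r)$, $r\ge R$. A constant bound is always available.

Write $\mathcal N_\lambda(w)$ for the supremum of $N_\lambda(\xi)$ over all optimal paths on $[R,+\infty)$. This is a Borel function. Indeed, $\psi$ is continuous on $O\times(R_*,+\infty)$ and the minimized function is jointly lsc, so the graph of $V$ over $Q\times[R,+\infty)$ is closed. Each set $\{\mathcal N_\lambda\ge N\}$ is therefore a projection of a countable union of compact sets. The same holds when $\xi$ is replaced by one of its coordinates.

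THEOREM 2.1 (JUMP AND LENGTH ESTIMATES). *Let $(Q,R)$ be regular, in any of the settings* (a)–(c).

(i) *For every $\lambda>0$,*
$$\mathbb E\,\mathcal N_\lambda\le\frac{32\,d\,M(R)}{\delta\lambda^2}\,\sup_{w\in Q}G(w,R). \tag{5}$$

(ii) *Let $J\subset[R,+\infty)$ be a closed interval, possibly unbounded, with left endpoint $a$. There is a Borel function $H_J:Q\to[0,+\infty]$ with*
$$\mathbb E\,H_J\le\frac{2d}{\delta}\int_J\frac{M(r)}r\,dr \tag{6}$$
*such that, whenever $H_J(w)<+\infty$, every optimal path at $w$ on $[R,+\infty)$ satisfies*
$$\operatorname{Var}_1(\xi;J)^2\le4\,\big[G(w,a)+a\sigma(u(a))\big]\,H_J(w). \tag{7}$$
*The expression in brackets is finite and is at most $2G(w,a/2)$.*

PROOF. (i) Restrict $\Phi(\cdot,r)$ to a segment across $Q$ parallel to $e_i$. By (1), $\xi_i(r)$ is a subgradient of the restriction. Moreover,
$$0\le\Phi(w,r)-\Phi(w,r')\le G(w,R)\qquad(R\le r\le r').$$
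Apply Lemma 2.1 and Fubini's theorem, and use $N_\lambda(\xi)\le\sum_iN_\lambda(\xi_i)$.

(ii) With $\varepsilon$ running through $1/k$, $k\to\infty$, define
$$H_J(w)=\liminf\frac1{\varepsilon^2}\int_J\sum_{i=1}^d\big[\Phi(w+\varepsilon e_i,r)+\Phi(w-\varepsilon e_i,r)-2\Phi(w,r)\big]\frac{dr}r .$$
The integrand is nonnegative. By (1) and the existence of minimizers, $\Phi(\cdot,r)$ is $M(r)$-Lipschitz in each coordinate on $O$. For an $M$-Lipschitz function $\phi$ of one variable,
$$\int_\alpha^\beta[\phi(\tau+\varepsilon)+\phi(\tau-\varepsilon)-2\phi(\tau)]\,d\tau=\Big(\int_{\beta-\varepsilon}^{\beta}-\int_{\alpha-\varepsilon}^{\alpha}\Big)[\phi(\tau+\varepsilon)-\phi(\tau)]\,d\tau\le2M\varepsilon^2.$$
Fatou's lemma and Tonelli's theorem now give (6).

Suppose that $H_J(w)<+\infty$. Let $a=r_0<\dots<r_N$ lie in $J$, and fix $\vartheta>1$. Refining a partition cannot decrease the sum of the increments, so we may assume $r_{j+1}\le\vartheta r_j$. Put $s_j=\sigma(u(r_j))$. Let $K_j$ be the sum, over the $d$ coordinate directions, of the constants $K$ of Lemma 2.2 on $[r_j,r_{j+1}]$. Superadditivity of the lower limit and Lemma 2.2 give
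$$\sum_j\frac{K_j}{r_{j+1}}\le H_J(w),\qquad\|\xi(r_{j+1})-\xi(r_j)\|^2\le4K_j(s_j-s_{j+1}).$$
Set $A_j=G(w,r_j)+r_js_j\ge0$. By (2),
$$r_j(s_j-s_{j+1})=r_js_j-r_{j+1}s_{j+1}+(r_{j+1}-r_j)s_{j+1}\le A_j-A_{j+1}.$$
The Cauchy–Schwarz inequality therefore yields
$$\Big(\sum_j\|\xi(r_{j+1})-\xi(r_j)\|\Big)^2\le4H_J(w)\sum_jr_{j+1}(s_j-s_{j+1})\le4\vartheta A_0H_J(w).$$
Letting $\vartheta\downarrow1$ proves (7). The last bound is a consequence of (2) with $r=a$ and $r'=a/2$. □

We can now prove the main result.

THEOREM 2.2 (VARIATION AND LENGTH OF THE OPTIMAL PATH). *Let $\bar f$ be lsc, let $\varphi$ be proper, and let $\sigma$ be a generalized augmenting function. In addition to the conclusions of Proposition 2.1, the following statements hold.*

(i) *In each of the settings* (a)–(c), *for almost every $w\in W$, every optimal path satisfies $\operatorname{Var}_q(\xi)<+\infty$ for all $q>2$.*

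(ii) *Suppose that $\sigma$ satisfies* (L), *and fix $v$. For almost every $y$ such that $(v,y)$ is admissible, every optimal path satisfies $\operatorname{Var}_1(u)<+\infty$.*

(iii) *Let $\theta$ be a positive nonincreasing function satisfying* (D). *In each of the settings* (a)–(c), *for almost every $w\in W$ such that $G(w,r)=O(\theta(r))$ as $r\to+\infty$, every optimal path satisfies $\operatorname{Var}_1(\xi)<+\infty$. The gap bound need not be uniform in $w$.*

PROOF. The boundary of the convex set $W$ is null. Also, a path can be extended to any smaller starting value above $\underline r(w)$. By Proposition 2.2(ii), it suffices to consider one regular pair $(Q,R)$ and paths on $[R,+\infty)$.

(i) Take $M$ constant. Sorting the increments by size gives
$$\operatorname{Var}_q(\xi)^q\le d^{q/2}\sum_{k\ge0}(2^{1-k}M)^q\,\mathcal N_{2^{-k}M}(w).$$
By (5), the mean of the right side is at most a constant times $\sum_k2^{-k(q-2)}$, which is finite for $q>2$. Apply this to a sequence $q\downarrow2$, noting that $\operatorname{Var}_q$ is nonincreasing in $q$.

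(ii) For $w\in O$ and $r\ge R$, inequality (2) gives
$$\sigma(u)\le\frac{G(w,R_*)}{r-R_*}\le\frac Cr\qquad\text{on }V(w,r).$$
We may thus take $M(r)=\rho(C/r)+1/r$. The function $\rho$ is finite and nondecreasing, so (L) makes the right side of (6) finite for $J=[R,+\infty)$. The conclusion follows from (7).

(iii) Put $R_j=2^{2^j}$ and $J_j=[R_j,R_{j+1}]$. The integral of $1/(r\sqrt{\log r})$ over $J_j$ is a constant times $2^{j/2}$. Hence (D) is equivalent to
$$\sum_j\big(2^j\theta(R_j)\big)^{1/2}<+\infty. \tag{8}$$
Take $M$ constant, and consider the indices $j\ge1$ with $R_j>R$. By (6), $\mathbb EH_{J_j}\le C2^j$. By Jensen's inequality and (8), the series
$$\sum_j\big(\theta(R_{j-1})H_{J_j}(w)\big)^{1/2}$$
has finite mean. So, for almost every $w$, the series converges and all the numbers $H_{[R,R_j]}(w)$ are finite.

Take such a $w$ with $G(w,r)=O(\theta(r))$. Since $R_j/2\ge R_{j-1}$, Theorem 2.1(ii) gives
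$$\operatorname{Var}_1(\xi;J_j)^2\le C_w\,\theta(R_{j-1})H_{J_j}(w)$$
for all large $j$. These lengths are summable, and the remaining initial interval contributes a finite length by (7). □

REMARK 2.1. Condition (L) holds whenever $\sigma(u)\ge c\|u\|^\gamma$ near $0$ for some $c,\gamma>0$. This covers the quadratic, sharp and lower order Lagrangians. Suppose that $\sigma(u)=\omega(\|u\|)$, where $\omega$ is an increasing homeomorphism of $[0,+\infty)$. Then $\rho=\omega^{-1}$, and Tonelli's theorem shows that (L) is equivalent to
$$\int_0^1\log\frac1{\omega(t)}\,dt<+\infty. \tag{9}$$
Condition (D) holds for $\theta(r)=(\log r)^{-\beta}$ exactly when $\beta>1$.

REMARK 2.2. Theorem 2.2 says nothing when $W$ has empty interior. If $\sigma$ grows at least linearly at infinity, as convex augmenting functions do, then admissibility does not depend on $y$. If $x$ is bounded on $\operatorname{dom}\bar f$, then it does not depend on $v$. Section 4 gives a further class, with arbitrary $\sigma$, in which $W$ has nonempty interior.

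## 3. Sharpness of the conditions.

In each construction below, $\bar f$ equals $+\infty$ wherever no value is specified. Its domain consists of a part with $u=0$ and of *levels* on which $\sigma(u)=s_k$, where $s_k$ decreases strictly to $0$. Given $(v,y)$, let $a_k$ be the minimum of $\bar f(x,u)-\langle v,x\rangle-\langle y,u\rangle$ on level $k$, and put
$$\beta_k=\frac{a_{k+1}-a_k}{s_k-s_{k+1}}.$$

LEMMA 3.1. *Suppose that $a_k\to p_v$ and that $\beta_k$ is eventually strictly increasing with limit $+\infty$. Then, for all large $k$ and all $r\in(\beta_{k-1},\beta_k)$, the set $V(v,y,r)$ lies in level $k$. Thus every optimal path visits all sufficiently late levels, in order.*

PROOF. We have
$$(a_{j+1}+rs_{j+1})-(a_j+rs_j)=(s_j-s_{j+1})(\beta_j-r).$$
For large $k$ and $r\in(\beta_{k-1},\beta_k)$, this is negative for $j<k$ and positive for $j\ge k$. Hence $a_k+rs_k$ is smaller than every other term and smaller than their limit $p_v$. □

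EXAMPLE 3.1. The exceptional sets in Theorem 2.2 can be nonempty. Let $n=m=1$ and $\sigma(u)=u^2$.

(i) Put $\bar f(0,u)=-|u|$ for $u=0$ and for $u=(-1)^k/k$, $k\ge1$. At $y=0$ we have $\beta_k=(1/k+1/(k+1))^{-1}$. By Lemma 3.1, $u(\cdot)$ has infinite length.

(ii) Put $\bar f(\pm1,0)=0$ and $\bar f((-1)^k,4^{-k})=-2^{-k}$. At $v=0$ we have $\beta_k\sim\frac8{15}8^k$ for every $y$. Thus $x(\cdot)$ diverges for every multiplier, and the tilt cannot be dropped from the statements about $x$.

### 3.1. The condition on the augmenting function.

THEOREM 3.1. *Let $m\ge2$ and $\sigma(u)=\omega(\|u\|)$, where $\omega$ is an increasing homeomorphism of $[0,+\infty)$. If* (9) *fails, there is an lsc function $\bar f$ with compact domain and proper $\varphi$ such that, for every $(v,y)$, every optimal path has $\operatorname{Var}_1(u)=+\infty$. Hence, for these $\sigma$, the conclusion of Theorem* 2.2(ii) *holds for all problems if and only if* (9) *holds.*

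PROOF. Put $s_k=8^{-k}$ and $t_k=\omega^{-1}(s_k)$ for $k\ge0$. Since (L) fails, $\sum t_k=+\infty$. By monotonicity, $\sum t_{2j+1}=+\infty$. Let $n_j=\lceil1+\sum_{i\le j}t_{2i+1}\rceil$. The Abel–Dini theorem gives
$$\sum_j\frac{t_{2j+1}}{n_j}=+\infty,\qquad\sum_j\frac{t_{2j+1}}{n_j^2}<+\infty. \tag{10}$$
Identify a coordinate plane of $\mathbb R^m$ with $\mathbb C$. For $k\in\{2j,2j+1\}$, set
$$U_k=\{t_k\exp(\mathrm i\pi l/n_j):l\in k+2\mathbb Z\},\qquad b_k=t_k-t_{k+1}+t_k/n_j^2 .$$
The sequence $b_k$ is summable by (10) and telescoping. Choose a positive summable sequence $b_k'$ with $b_k=o(b_k')$, and put
$$d_k=\sum_{i\le k}2^{i-k}b_i',\qquad c_k=\sum_{i\ge k}d_i.$$
Then $d_k$ is summable, $d_{k+1}\ge d_k/2$, and $b_k=o(d_k)$.

Define $\bar f(0,0)=0$ and $\bar f(0,u)=-c_k$ for $u\in U_k$. This function is continuous on its compact domain, so it is lsc and every pair is admissible. If $y'$ is the projection of $y$ on the plane, then
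$$0\le t_k\|y'\|-\max_{u\in U_k}\langle y,u\rangle\le\frac{\pi^2t_k\|y'\|}{2n_j^2}.$$
The last expression is nonincreasing in $k$. Therefore $a_{k+1}-a_k=d_k+O(b_k)$, and $\beta_k\sim\frac87\,8^kd_k$. In particular, $\liminf\beta_{k+1}/\beta_k\ge4$, and Lemma 3.1 applies. Finally,
$$\operatorname{dist}(U_{2j},U_{2j+1})\ge2t_{2j+1}\sin\frac{\pi}{2n_j}\ge\frac{2t_{2j+1}}{n_j},$$
so the length is infinite by (10). □

### 3.2. The condition on the duality gap.

THEOREM 3.2. *Let $\sigma$ be a finite continuous generalized augmenting function, and let $\theta$ be a positive nonincreasing function violating* (D). *There is an lsc function $\bar f$, with $n=1$ and $\varphi(x)=x^2/2$, such that the following holds for every $v$. The pair $(v,0)$ is admissible, $G(v,0,r)\le\theta(r)$ for $r\ge2$, and every optimal path at $(v,0)$ has $\operatorname{Var}_1(x)=+\infty$.*

PROOF. We may assume $\theta(r)\to0$; otherwise replace $\theta$ by a smaller function of the form $c/\log r$. For $k\ge1$, put
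$$\theta_k=\theta(4^k),\qquad d_k=\sum_{i\ge k}\frac{\theta_i-\theta_{i+1}}i,\qquad c_k=\sum_{i\ge k}d_i,\qquad s_k=\sum_{i\ge k}4^{-i}d_i.$$
The sequence $d_k$ is positive and nonincreasing, and $c_k\le\theta_k$. Since $\theta_{2^i}-\theta_{2^{i+1}}\le2^{i+1}d_{2^i}$,
$$\sum_l2^{l/2}\sqrt{\theta_{2^l}}\le\sum_l2^{l/2}\sum_{i\ge l}2^{(i+1)/2}\sqrt{d_{2^i}}\le C\sum_i2^i\sqrt{d_{2^i}}.$$
The left side diverges because (8) fails. Cauchy condensation gives $\sum\sqrt{d_k}=+\infty$.

Choose $u_k$ with $\sigma(u_k)=s_k$; then $u_k\to0$. For $j\ge1$ and $k\in\{2j,2j+1\}$, put $\Lambda_k=\sqrt{d_{2j+1}}\,(k+2\mathbb Z)$. Define
$$\bar f(x,0)=x^2/2,\qquad\bar f(x,u_k)=x^2/2-c_k\quad(x\in\Lambda_k,\ k\ge2).$$
This function is lsc, and all pairs are admissible. At $y=0$,
$$a_k=-\tfrac12v^2-c_k+\tfrac12\operatorname{dist}(v,\Lambda_k)^2,\qquad\operatorname{dist}(v,\Lambda_k)^2\le d_k.$$
Thus $\frac124^k\le\beta_k\le\frac324^k$, and Lemma 3.1 applies. Since $\operatorname{dist}(\Lambda_{2j},\Lambda_{2j+1})=\sqrt{d_{2j+1}}$, every optimal path has $\operatorname{Var}_1(x)=+\infty$.

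For $r\ge2$, let $K$ be the least integer with $4^K>r$. Then
$$G(v,0,r)\le\max\Big\{0,\ \sup_k\sum_{i\ge k}d_i(1-r4^{-i})\Big\}\le c_K\le\theta(4^K)\le\theta(r).\qquad\square$$

### 3.3. The exponent two.

We now construct a monotone family of convex functions whose derivatives have infinite 2-variation at every point. The method of repeatedly inserting rescaled perturbations is familiar from counterexamples to $L^1$ estimates; see Conti et al. (2005).

In this subsection, subscripts $v$ and $t$ on smooth functions denote partial derivatives. Let
$$\mathcal B=\{b\in C_c^\infty((0,1)^2):b_{vv}\ge-1,\ b_t\le1\}.$$
For a rectangle $T=I\times I'$ and a smooth function $b$, put
$$\mathcal J_T(b)=\int_I\operatorname{Var}_2(b_v(v,\cdot);I')^2\,dv,$$
and write $\mathcal J$ when $T=[0,1]^2$. The integrand is continuous, because $\operatorname{Var}_2$ is a seminorm dominated by $\operatorname{Var}_1$. The functional $\mathcal J_T^{1/2}$ is a seminorm. For nonoverlapping rectangles $T_i\subset[0,1]^2$, we have $\mathcal J\ge\sum_i\mathcal J_{T_i}$.

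LEMMA 3.2. $\sup_{b\in\mathcal B}\mathcal J(b)=+\infty$.

PROOF. Choose an even function $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta\ge-1$, $\zeta=-1$ near $0$, and $\int\zeta=0$. Its first moment also vanishes, so $\zeta=\alpha''$ for some $\alpha\in C_c^\infty(\mathbb R)$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. For a fixed, sufficiently small $\varepsilon>0$, the function
$$b^0(v,t)=\chi(t)\Big[\varepsilon^2\alpha\Big(\frac{v-1/2}{\varepsilon}\Big)+\varepsilon\,t\,v\,\chi(v)\Big]$$
belongs to $\mathcal B$. Indeed, $b^0_t=O(\varepsilon)$. For $v\in[\frac14,\frac34]$ we have $b^0_{vv}=\chi(t)\zeta((v-\frac12)/\varepsilon)\ge-1$, and elsewhere $b^0_{vv}=O(\varepsilon)$.

On a small rectangle $T_0$ about $(\frac12,\frac12)$, we have $b^0_{vv}=-1$ and $b^0_{vt}=\varepsilon$. Thus $c:=\mathcal J_{T_0}(b^0)>0$. Put $\mu=1+b^0_{vv}\ge0$ and $\nu=1-b^0_t\ge0$. Integration by parts gives
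$$\iint_{[0,1]^2}\mu\nu=1-\iint b^0_{vv}b^0_t=1+\iint b^0_vb^0_{vt}=1. \tag{11}$$
Since $\mu=0$ on $T_0$, this rectangle contributes $c$ to the variation and nothing to (11).

Let $b\in\mathcal B$ and $\eta>0$. By (11), there are finitely many nonoverlapping closed rectangles $T_i\subset(0,1)^2$, $i\ge1$, and constants $\mu_i,\nu_i>0$ such that
$$\mu\ge\mu_i\ \text{ and }\ \nu\ge\nu_i\ \text{ on }T_i,\qquad\sum_{i\ge1}\mu_i\nu_i|T_i|\ge1-\eta.$$
These rectangles do not meet $T_0$. For small $h>0$, pack $T_i$ with cells of width $h$ and height $\mu_ih^2/\nu_i$, leaving area $O(h)$ uncovered. On a cell $C$ with lower left corner $(v_0,t_0)$, put
$$b^C(v,t)=\mu_ih^2\,b\Big(\frac{v-v_0}h,\ \frac{\nu_i(t-t_0)}{\mu_ih^2}\Big),$$
and extend by zero. Then $b^C_{vv}\ge-\mu_i$ and $b^C_t\le\nu_i$. Hence $\tilde b=b^0+\sum_Cb^C$ belongs to $\mathcal B$. Scaling and the smoothness of $b^0$ give
$$\mathcal J_C(b^C)=\mu_i^2h^3\mathcal J(b)=\mu_i\nu_i|C|\,\mathcal J(b),\qquad\mathcal J_C(b^0)=O(h^5)=O(h^2|C|).$$
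By the triangle inequality, $\mathcal J_C(\tilde b)\ge(\mu_i\nu_i\mathcal J(b)-O(h))|C|$, uniformly in $C$. Add the contributions of all cells and of $T_0$. Letting $h\to0$ and then $\eta\to0$, we obtain
$$\sup_{\mathcal B}\mathcal J\ge c+\mathcal J(b).$$
Since $c>0$ does not depend on $b$, the supremum is infinite. □

THEOREM 3.3. *Let $\sigma$ be a finite continuous generalized augmenting function. There is an lsc function $\bar f$, with $n=1$ and $\varphi(x)=x^2/2$, such that every pair $(v,y)$ is admissible and every optimal path has $\operatorname{Var}_2(x)=+\infty$.*

PROOF. We first pass from a large mean to a large value at every $v$. For $j\ge1$, choose $b^j\in\mathcal B$ with $\mathcal J(b^j)\ge8\cdot4^j$. Extend it with period 1 in $v$ and by zero in $t$. The function $F_j(v)=\operatorname{Var}_2(b^j_v(v,\cdot))^2$ is continuous and periodic. Hence, for a large integer $L_j$,
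$$L_j^{-2}\sum_{0\le i<L_j^2}F_j(v+i/L_j^2)\ge4\cdot4^j\qquad\text{for all }v.$$
Put $n_j=2^jL_j$. Divide $[-\frac13,0)$ into consecutive intervals $I_j=[\tau_j,\tau_{j+1}]$ of length $4^{-j}=L_j^2/n_j^2$. Define
$$B(v,t)=n_j^{-2}\sum_{0\le i<L_j^2}b^j\big(n_jv+i/L_j^2,\ n_j^2(t-\tau_j)-i\big),\qquad t\in I_j.$$
The summands have disjoint supports in $t$. Thus $B$ is smooth, $B_{vv}\ge-1$, $B_t\le1$, and
$$\operatorname{Var}_2(B_v(v,\cdot);I_j)^2\ge n_j^{-2}\sum_iF_j(n_jv+i/L_j^2)\ge4\qquad\text{for all }v. \tag{12}$$
Every $b\in\mathcal B$ satisfies $|b|\le1$, since $b_t\le1$ and $b$ vanishes at $t=0,1$. So $|B|\le4^{-j}$ on $\mathbb R\times I_j$.

Next we discretize $t$. On $\mathbb R\times I_j$ we have $|B_{vt}|\le C_j$ for some $C_j$. Sample $B_v(v,\cdot)$ on a grid of mesh $\eta$ containing the endpoints of $I_j$, and form the corresponding step function. The error has supremum norm at most $C_j\eta$ and length at most $2C_j$. Its squared 2-variation is therefore at most $4C_j^2\eta$. Take $\eta$ so small that this is at most 1. By (12), the sampled values then have 2-variation at least 1, for every $v$. List all the grid points as $t_0<t_1<\cdots$, so that $t_k\uparrow0$. For every $v$, every tail of the sequence $B_v(v,t_k)$ has infinite 2-variation.

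The functions
$$\phi_k(v)=v^2/2-2t_k+B(v,t_k)$$
are smooth and convex, and they converge uniformly to $v^2/2$. With $d_k=t_{k+1}-t_k$, we have $d_k\le\phi_k-\phi_{k+1}\le2$. Choose $u_k\ne0$, $k\ge1$, recursively so that, with $s_k=\sigma(u_k)$,
$$\|u_k\|\le\min\{d_{k-1},d_k\}/k,\qquad s_{k+1}\le d_{k+1}s_k/20.$$
Define $\bar f(x,0)=x^2/2$ and $\bar f(x,u_k)=\phi_k^*(x)$, where $\phi_k^*$ is the convex conjugate on $\mathbb R$. The differences $\phi_k^*(x)-x^2/2$ are continuous and bounded, and they tend uniformly to zero. Hence $\bar f$ is lsc and every pair is admissible.

Fix $(v,y)$. Then $a_k=-\phi_k(v)-\langle y,u_k\rangle$, and this minimum is attained only at
$$x=\phi_k'(v)=v+B_v(v,t_k).$$
For large $k$ we have $d_k/2\le a_{k+1}-a_k\le3$ and $s_k/2\le s_k-s_{k+1}\le s_k$. Consequently,
$$\beta_k\le\frac6{s_k}<\frac{10}{s_k}\le\frac{d_{k+1}}{2s_{k+1}}\le\beta_{k+1}.$$
By Lemma 3.1, $x(\cdot)$ passes in order through a tail of the sequence $v+B_v(v,t_k)$. Its 2-variation is therefore infinite. □

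## 4. Applications to constrained programs.

Consider the program
$$\text{(P)}\qquad\inf f(x)\quad\text{s.t. }x\in X,\quad g_j(x)\le0\ \ (j\le m_1),\quad g_j(x)=0\ \ (m_1<j\le m).$$
Throughout this section, $X$ is compact and (P) is feasible. The functions $f$ and $g_j$, $j\le m_1$, are real-valued and lsc on $X$, and the other $g_j$ are continuous. Let $\bar f(x,u)=f(x)$ if $x\in X$ satisfies the constraints with $g_j(x)+u_j$ in place of $g_j(x)$, and let $\bar f(x,u)=+\infty$ otherwise.

Put $Y=\mathbb R_+^{m_1}\times\mathbb R^{m-m_1}$. For $y\in Y$, we have $-\langle y,u\rangle\ge\sum_jy_jg_j(x)$ on $\operatorname{dom}\bar f$. Hence every $(v,y)\in\mathbb R^n\times Y$ is admissible, with $\underline r(v,y)=0$.

### 4.1. Finite length.

Let $e(x)$ be the Euclidean norm of the vector of constraint violations at $x$.

THEOREM 4.1. *Suppose that $\sigma(u)\ge c\|u\|^\gamma$ near $0$ for some $c,\gamma>0$.*

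(i) *For almost every $y\in Y$, the residual of every optimal path at $(0,y)$ has finite length.*

(ii) *Suppose, in addition, that there are $C>0$ and $\beta>1$ with the following property. For each $x\in X$ with $e(x)>0$ sufficiently small, some feasible $x'$ satisfies*
$$\max\{\|x'-x\|,\ f(x')-f(x)\}\le C\,|\log e(x)|^{-\beta}. \tag{13}$$
*Then, for each $y\in Y$ and almost every $v$, every optimal path has $\operatorname{Var}_1(x)<+\infty$. For almost every $(v,y)\in\mathbb R^n\times Y$, every optimal path $(x,u)$ has finite length.*

PROOF. Statement (i) follows from Theorem 2.2(ii) and Remark 2.1.

For (ii), fix $(v,y)$ and an optimal path. By (2), $\sigma(u(r))=O(1/r)$, so
$$e(x(r))\le\|u(r)\|=O(r^{-1/\gamma}).$$
Compare $x(r)$ with the point $x'$ of (13), or with itself if it is feasible. This gives
$$G(v,y,r)\le f(x')-f(x(r))+\|v\|\,\|x'-x(r)\|+\|y\|\,\|u(r)\|=O\big((\log r)^{-\beta}\big).$$
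Now apply Theorem 2.2(iii) in the settings (b) and (c). □

REMARK 4.1. Statement (i) requires no constraint qualification. Condition (13) holds if $f$ is Hölder continuous on $X$ and the constraints have a Hölder error bound of any order. That order need not be related to $\gamma$, so the penalty need not be exact.

### 4.2. Vanishing tilts.

A fixed tilt changes the solutions of (P). Lemma 2.1 uses only monotonicity in $r$, and this allows the tilt to be removed along the path.

THEOREM 4.2. *Let $\sigma$ be any generalized augmenting function, let $y\in Y$, and write $G(r)=G(0,y,r)$. Let $\kappa:[1,+\infty)\to(0,+\infty)$ be nondecreasing and $C^1$, with*
$$\kappa(r)\to+\infty,\qquad\int_1^\infty G(r)\kappa'(r)\,dr<+\infty.$$
*Such a function always exists. For almost every $v\in\mathbb R^n$, every selection $(x(r),u(r))\in V(v/\kappa(r),y,r)$, $r\ge1$, has $\operatorname{Var}_q(x)<+\infty$ for all $q>2$ and converges to $(x^*,0)$, where $x^*$ solves* (P).

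PROOF. Since $G(r)\to0$, there are disjoint unit intervals such that $G\le2^{-i}$ on the $i$th one. For existence, let $\kappa$ increase by 1 on each of them and be constant in between.

Put
$$F_r(x,u)=\bar f(x,u)-\langle y,u\rangle+r\sigma(u)-p_0\ge-G(r),\qquad c(r)=\int_r^\infty G(t)\kappa'(t)\,dt.$$
At every $(x,u)$ where $F_r$ is finite,
$$\frac d{dr}\big(\kappa F_r-c\big)=\kappa'(F_r+G)+\kappa\sigma\ge0.$$
Therefore the convex functions
$$\phi_r(v)=\sup_{x,u}\{\langle v,x\rangle-\kappa(r)F_r(x,u)\}+c(r)$$
are nonincreasing in $r$. If $\bar x$ solves (P), then
$$\langle v,\bar x\rangle\le\phi_r(v)\le\max_{x\in X}\langle v,x\rangle+\kappa(1)G(1)+c(1).$$
Also $x(r)\in\partial\phi_r(v)\cap X$. Thus Lemma 2.1 applies, with uniform constants, on the coordinate segments of any cube of tilts. The map $(v,r)\mapsto V(v/\kappa(r),y,r)$ has closed graph, so the maximal jump counts are Borel, as in §2. By Fubini's theorem, their means over the cube are $O(\lambda^{-2})$. The summation in the proof of Theorem 2.2(i) gives finite $q$-variation for all $q>2$ and almost every $v$. In particular, $x(r)$ has a limit $x^*$.

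Comparison with $(\bar x,0)$ gives
$$F_r(x(r),u(r))\le\langle v,x(r)-\bar x\rangle/\kappa(r)\to0.$$
Since $F_1\ge-G(1)$, it follows that $(r-1)\sigma(u(r))$ is bounded, and so $u(r)\to0$. The same comparison then yields $\limsup\bar f(x(r),u(r))\le p_0$. By lower semicontinuity, $x^*$ solves (P). □
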